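# Half-Step Path Integral Sampler: the bias of optimal training and how to remove it

Claude

*Autonomous unpublished manuscript*

## Abstract

The Path Integral Sampler (PIS) is trained on a time-discretized control cost, so perfect training does not return the optimal control of the continuous problem. We determine what it does return. The target is a mixture of well-conditioned log-concave densities in $\mathbb R^d$, with arbitrary weights and overlap. Once the number of steps $N$ is large compared with $\sqrt d$ and the squared separation, up to logarithms, every near-minimizer reproduces the components but multiplies the weight of each by $\exp(-\mathcal I/4N)$. Here $\mathcal I$ is a relative Fisher information, typically of order $d$. Consequently PIS needs order $d$ steps. With $o(d)$ steps, its global minimizer can put nearly all samples in a component of vanishing mass. Moving half a step of noise from the end of the trajectory to the beginning removes this bias at no extra cost. The resulting trained sampler needs only $\tilde O(\sqrt d)$ steps, and this is sharp up to logarithms.

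## 1 Introduction

We study sampling from a density $\mu$ with a learned controlled diffusion. The Path Integral Sampler of Zhang & Chen (2022), which builds on Tzen & Raginsky (2019), steers a Brownian motion with a network trained to minimize a control cost. In continuous time the minimizer is the Föllmer drift and the samples are exact. When the trajectory is simulated with $N$ Euler–Maruyama steps and the gradient is taken through those steps, training solves a different control problem. We ask: *which distribution does the $N$-step sampler produce when training succeeds?*

Existing error bounds concern the exact drift, or a policy assumed to be close to it (Huang et al., 2021; Zhang & Chen, 2022). Kaneko & Nakano (2026) bound the Euler error of the exact Föllmer drift by a relative Fisher information, which typically calls for order $d$ steps. For denoising diffusions with accurate scores, Jiao et al. (2025) show that $\tilde O(\sqrt d)$ steps suffice on a class that includes isotropic Gaussian mixtures. Berner et al. (2026) prove that discrete training objectives converge to their continuous counterparts. These results do not describe the minimizer at a finite step size.

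Missing modes are well documented for such samplers (Blessing et al., 2024). They are usually attributed to initialization, limited capacity or the training dynamics (Zhang & Chen, 2022; Guo et al., 2025). In this work we identify a cause that persists with unlimited capacity and global optimization. Discretization charges each mode a different price, and the optimizer moves mass to the cheap modes.

Our analysis draws on several known ideas. For variational mixtures with disjoint supports, the optimal weights are proportional to the exponentiated evidence bounds of the pieces (see Reichelt et al., 2022). Here the components may overlap and the sampler has no mixture weights to tune, so it has to select a component gradually through its noise. Our correction is Strang (1968) splitting applied to the Bellman recursion. It is related to the half-noise Langevin scheme of Leimkuhler & Matthews (2013), and Liu et al. (2026) use Strang splitting to integrate a given probability flow. Bensoussan et al. (2026) bound the value-function error of the unsymmetrized splitting, whereas we need the output law and its sharp dependence on $d$.

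There are three contributions. 1) We find the output law and the optimal loss of trained PIS, with nonasymptotic errors that are uniform in the mixture weights. 2) We show that a half-step shift makes every near-minimizer accurate with $\tilde O(\sqrt d)$ steps, with logarithmic dependence on the number of modes and their separation. 3) We prove lower bounds of order $d$ for the original loss and $\sqrt d$ for the shifted one.

## 2 Sampling and discretized control problems

### 2.1 Stochastic control

Rescaling space by $\sqrt T$ reduces any horizon $T$ to $1$. Let $w$ be a Brownian motion, $\mu^0=\mathcal N(0,I)$ and $\Psi=\log(\mu^0/\mu)$. An unknown normalizing constant only shifts the losses below.

Fix a grid $0=t_0<\dots<t_N=1$ whose steps $h_k=t_{k+1}-t_k$ satisfy $h_k\le h_{k+1}\le2h_k$, and let $h$ be the largest step. For $\theta\in\{0,\frac12\}$ set

$$\tau_k=t_k+\theta h_k,\qquad \tau_N=1,\qquad s_k=\tau_{k+1}-\tau_k,\qquad z_k=w_{\tau_{k+1}}-w_{\tau_k}.$$

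A *policy* is a sequence of square-integrable controls $u_k$, each depending on $w$ up to time $\tau_k$. Its trajectory and loss are

$$x_0=w_{\tau_0},\qquad x_{k+1}=x_k+h_ku_k+z_k,\qquad J(u)=\mathbb E\Big[\sum_{k=0}^{N-1}\frac{h_k}2|u_k|^2+\Psi(x_N)\Big].\tag{1}$$

The case $\theta=0$ is PIS. We call $\theta=\frac12$ *half-step PIS*.

Let $\rho^u$ be the law of $x_N$ and $J^*=\inf_uJ(u)$. A policy is *$\eta$-optimal* if $J(u)\le J^*+\eta$. By dynamic programming, the infimum is unchanged if we allow only feedback policies $u_k(x_k)$.

### 2.2 Target distributions

**Condition 1.** The target is $\mu=\sum_{i=1}^Kp_i\mu_i$ with $p_i>0$. Each $\log\mu_i$ is $C^2$ and satisfies $\Lambda^{-1}I\preceq-\nabla^2\log\mu_i\preceq\Lambda I$. The means satisfy $|m_i-m_j|\le R$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\Lambda$. We write $\ell=1+\log K$ and

$$\mathcal I_i=\int|\nabla\log\mu_i(x)+x-m_i|^2\,\mu_i(dx).$$

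This is the Fisher information of $\mu_i$ relative to $\mathcal N(m_i,I)$. Our errors are expressed through

$$\varepsilon=h\sqrt d+h_0R^2+\max_k\Big(\frac{h_{k+1}}{h_k}-1\Big)+d\sum_kh_k(h-h_k),$$

$$\Gamma=h^2d\log\frac eh+d\sum_kh_k(h-h_k).$$

On the uniform grid, $\varepsilon=(\sqrt d+R^2)/N$ and $\Gamma=d\log(eN)/N^2$.

## 3 The trained sampler

### 3.1 The price of a single mode

**Theorem 1** (Proof in Appendix A). *Assume Condition 1 with $K=1$, and let $\rho$ be the output law of the optimal policy. Then*

$$\mathrm{KL}(\rho\|\mu)+\Big|J^*-(1-2\theta)\frac h4\mathcal I_1\Big|\le C\Gamma .$$

For $\sqrt{d\log d}\ll N\ll d$, trained PIS therefore samples a single mode accurately while its loss is of order $d/N$, whenever $\mathcal I_1$ is of order $d$. This large loss does no harm until several modes compete.

### 3.2 Mode weights

Define

$$Z_\theta=\sum_ip_i\,e^{-(1-2\theta)h\mathcal I_i/4},\qquad \mu^{[\theta]}=\frac1{Z_\theta}\sum_ip_i\,e^{-(1-2\theta)h\mathcal I_i/4}\,\mu_i.$$

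**Theorem 2** (Proof in Appendix B). *Assume Condition 1 and $\varepsilon\le c$. Then $|J^*+\log Z_\theta|\le C(\varepsilon\ell+\Gamma)$, and every $\eta$-optimal policy satisfies*

$$\|\rho^u-\mu^{[\theta]}\|_{\rm TV}^2\le C(\eta+\varepsilon\ell+\Gamma).$$

No regularity is required of the policy. Since $\mathcal I_i\ge0$, with equality only for translates of $\mu^0$, PIS favors the components whose shape is closest to its prior.

**Main difficulty:** A controller can delay its choice of component and exploit fluctuations of the noise that different components price differently. A direct estimate bounds this gain by order $\sqrt{hd}$, which is useless when $N\ll d$. Lemma 4 shows that components whose optimal controls fluctuate differently are quickly told apart. This reduces the bound to order $h\sqrt d$.

### 3.3 The half-step correction

For $\theta=\frac12$ we have $\mu^{[\theta]}=\mu$. On a uniform grid, only two variances change relative to PIS.

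> **Algorithm 1: Half-step training and sampling** ($h=1/N$)
>
> 1. Draw $x\sim\mathcal N(0,\frac h2I)$ and set $y=0$. (PIS starts from $x=0$.)
> 2. For $k=0,\dots,N-1$, set $y\leftarrow y+\frac h2|u_k(x)|^2$ and $x\leftarrow x+hu_k(x)+z$. Here $z\sim\mathcal N(0,hI)$, except that the last step uses $\mathcal N(0,\frac h2I)$.
> 3. To train, take a gradient step on $y+\Psi(x)$. To sample, return $x$.

Starting with geometrically growing steps makes the dependence on $R$ logarithmic.

**Corollary 1** (Proof in Appendix C). *Assume Condition 1. For $\alpha\in(0,1)$ put*

$$N_0=\alpha^{-2}\big(\sqrt d+\log(2+R)\big)\big(\ell+\sqrt{\log d}\big).$$

*(i) On a grid with $O(N_0)$ steps, every $c\alpha^2$-optimal half-step policy has $\|\rho^u-\mu\|_{\rm TV}\le\alpha$.*

*(ii) The same holds for PIS on a grid with $O(N_0+d/\alpha)$ steps.*

*(iii) On the grid in (i), some feedback policy for the original PIS dynamics has $\|\rho^u-\mu\|_{\rm TV}\le\alpha$.*

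### 3.4 Lower bounds

**Theorem 3** (Proof in Appendix D). *Let $\mu=p\,\mathcal N(0,I)+(1-p)\,\mathcal N(0,\frac14I)$ with $0<p<1$. On any grid of Section 2.1, every policy with $J(u)\le J(0)+1$ satisfies*

$$\|\rho^u-\mu\|_{\rm TV}\ge1-p-C\,\frac{N^{1+2\theta}}d\Big(\log\frac ep+\frac{\sqrt d}N\Big),$$

*where $C$ is universal.*

This covers every $1$-optimal policy, so both powers of $d$ in Corollary 1 are sharp. For PIS with $N=o(d)$ and $p=e^{-\sqrt{d/N}}$, the error tends to $1$. By Corollary 1(iii), accurate policies exist with far fewer steps, but the loss does not select them.

## 4 Examples

For $\mu_i=\mathcal N(m_i,\Sigma_i)$, horizon $T$ and a uniform grid, Theorem 2 says that PIS multiplies $p_i$ by

$$\exp\Big(-\frac1{4N}\operatorname{tr}\big(\Sigma_i/T+T\Sigma_i^{-1}-2I\big)\Big).$$

**Two scales:** Take the target of Theorem 3 with $p=\frac12$, and let $d\to\infty$ with $d/N$ fixed. The error terms vanish, and optimal PIS gives the narrow component weight $1/(1+e^{9d/(16N)})$.

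| $d/N$ | 1/4 | 1 | 4 | 16 |
|---|---|---|---|---|
| PIS | 0.465 | 0.363 | 0.095 | 0.00012 |
| Half-step PIS | 0.5 | 0.5 | 0.5 | 0.5 |

**Tuning the horizon:** Let $\Sigma_1=I$, and let $\Sigma_2$ have half its eigenvalues equal to $2$ and half equal to $\frac12$. The two exponents differ by $d(T+1/T)/(16N)\ge d/(8N)$. No fixed horizon removes the bias.

## 5 Conclusion

**Contributions.** Perfectly trained PIS samples an explicit reweighting of its target. A half-step shift removes the reweighting and lowers the number of steps from order $d$ to nearly $\sqrt d$.

**Limitations.** We describe near-minimizers and do not show that gradient descent finds them. The components must be well conditioned, and we have not optimized the dependence on $\Lambda$ or $\alpha$. The half-step loss can be negative, so it does not give a lower bound on the log normalizing constant. Other integrators, such as reversible Heun, are not covered.

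## 6 Reproducibility Statement

All proofs are in Appendices A–D. The table evaluates a limiting formula, and no experiments were run.

## A Proof of Theorem 1

### A.1 Preliminary lemmas

We use the following standard inequalities, in which $Z\sim\mathcal N(y,sI)$.

- **(I1)** Gibbs: $\int\varphi\,d\nu\le\mathrm{KL}(\nu\|\nu')+\log\int e^\varphi d\nu'$.
- **(I2)** Poincaré: $\operatorname{Var}\varphi(Z)\le s\,\mathbb E|\nabla\varphi(Z)|^2$.
- **(I3)** Talagrand (Otto & Villani, 2000): if $-\nabla^2\log\nu'\succeq I/s$, then $W_2^2(\nu,\nu')\le2s\,\mathrm{KL}(\nu\|\nu')$.
- **(I4)** Bobkov & Götze (1999): $\mathbb Ee^{\varphi(Z)-\mathbb E\varphi(Z)}\le\mathbb Ee^{s|\nabla\varphi(Z)|^2}$.
- **(I5)** Föllmer (Lehec, 2013): for an adapted drift $v$, the law $\nu$ of $w_1+\int_0^1v_t\,dt$ satisfies $\mathrm{KL}(\nu\|\mu^0)\le\frac12\int_0^1\mathbb E|v_t|^2dt$.

For $K=1$ define the discrete value functions

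$$V_N=\Psi,\qquad U_k(y)=\mathbb EV_{k+1}(y+z_k),\qquad V_k(x)=\min_b\Big\{\frac{h_k}2|b|^2+U_k(x+h_kb)\Big\}.$$

**Lemma 1.** *These functions are $C^2$, with Hessians of operator norm at most $\Lambda$. The minimizer $b_k(x)$ is unique. With $y=x+h_kb_k(x)$ and $A=\nabla^2U_k(y)$,*

$$b_k(x)=-\nabla V_k(x)=-\nabla U_k(y),\qquad\nabla^2V_k(x)=A(I+h_kA)^{-1}.$$

*The optimal policy is $u_k=b_k(x_k)$, and $J^*=\mathbb EV_0(x_0)$.*

*Proof.* Put $\omega=1-1/\Lambda$. We show by backward induction that the spectrum of $\nabla^2V_k$ lies in $[-\omega/(1-\omega(1-t_k)),\Lambda]$, a subset of $[-\Lambda,\Lambda]$. This holds for $k=N$, and Gaussian averaging preserves spectral bounds. Since $\omega<1$, the matrix $I+h_kA$ is then uniformly positive definite. The formulas follow from the first-order condition and the implicit function theorem. The increasing map $a\mapsto a/(1+h_ka)$ sends the interval for $k+1$ into the one for $k$. The last claim is dynamic programming. ∎

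**Lemma 2.** *If $\varphi\in C^2$ and $s\|\nabla^2\varphi\|_{\rm op}\le\frac13$ everywhere, then $\log\mathbb Ee^{\varphi(Z)-\mathbb E\varphi(Z)}\le2s\,\mathbb E|\nabla\varphi(Z)|^2$.*

*Proof.* The function $\psi=s|\nabla\varphi|^2$ satisfies $\mathbb Ee^\psi<\infty$ and $s|\nabla\psi|^2\le\frac49\psi$. By (I4) and Jensen's inequality, $\mathbb Ee^{\psi-\mathbb E\psi}\le(\mathbb Ee^\psi)^{4/9}$. Hence $\log\mathbb Ee^\psi\le2\mathbb E\psi$. Now apply (I4) to $\varphi$. ∎

### A.2 Quadrature for martingales

Let $\kappa(t)=\sum_kh_k\mathbf 1\{t<\tau_k\}-(1-t)$. It equals $t-t_k$ on $[t_k,\tau_k)$ and $t-t_{k+1}$ on $[\tau_k,t_{k+1})$. Thus $|\kappa(t)|\le\min(h,1-t)$, and its mean on the $k$th cell is $(\theta-\frac12)h_k$.

For a martingale $Y_t=Y_0+\int_0^t\Sigma_s\,dw_s$ with $f(t)=\mathbb E\|\Sigma_t\|_F^2$, stochastic Fubini and the Itô isometry give

$$\sum_kh_kY_{\tau_k}-\int_0^1Y_t\,dt=\int_0^1\kappa\Sigma\,dw,\qquad\sum_kh_k\mathbb E|Y_{\tau_k}|^2-\int_0^1\mathbb E|Y_t|^2dt=\int_0^1\kappa f.\tag{2}$$

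Suppose that $f$ and its total variation are at most $Cd$. Replacing $\kappa$ by its mean on each cell changes $\int\kappa f$ by $O(h^2d)$. Since $\int f=\operatorname{Var}Y_1:=\mathbb E|Y_1-\mathbb EY_1|^2$, we obtain

$$-\frac12\int_0^1\kappa f=(1-2\theta)\frac h4\operatorname{Var}Y_1+O(\Gamma).\tag{3}$$

### A.3 Upper bound on the loss

Let $\phi_t(x)=\mathbb Ee^{-\Psi(x+w_{1-t})}$. The Föllmer process solves $dX_t=Y_t\,dt+dw_t$ with $X_0=0$ and $Y_t=\nabla\log\phi_t(X_t)$. It satisfies $X_1\sim\mu$ and $\frac12\int\mathbb E|Y_t|^2dt+\mathbb E\Psi(X_1)=0$. Its drift is a martingale with $Y_1=-\nabla\Psi(X_1)$ and $\Sigma_t=\nabla^2\log\phi_t(X_t)$ (Lehec, 2013; Eldan & Mikulincer, 2020).

We have $\Sigma_t=(1-t)^{-2}\operatorname{Cov}(X_1|X_t)-(1-t)^{-1}I$, and the conditional law has potential $\Psi(y)+|y-X_t|^2/(2(1-t))$. The Brascamp–Lieb and Cramér–Rao inequalities therefore give $\|\Sigma_t\|_{\rm op}\le\Lambda$. In particular $\mathcal I_1=\operatorname{Var}Y_1\le\Lambda^2d$.

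By Itô's formula, $\Sigma_t+\int_0^t\Sigma_s^2ds$ is a martingale. Hence $f(t)+2\Lambda^3d\cdot t$ is nondecreasing, and (3) applies.

Use the policy $u_k=Y_{\tau_k}$. By (2), $x_N=X_1+\int\kappa\Sigma\,dw$, so Taylor's formula gives

$$\mathbb E\Psi(x_N)\le\mathbb E\Psi(X_1)-\int\kappa f+\frac\Lambda2\int\kappa^2f.$$

Adding the control energy from (2) and using (3),

$$J^*\le(1-2\theta)\frac h4\mathcal I_1+C\Gamma.\tag{4}$$

### A.4 Lower bound and output law

Let $x_k$ be the optimal chain and $\hat Y_t=-\mathbb E[\nabla\Psi(x_N)\mid w_s,\,s\le t]$. Lemma 1 and backward induction give $\hat Y_{\tau_k}=b_k(x_k)$. On the interval between control times that ends at $\tau_k$, the diffusion coefficient of $\hat Y$ is

$$\hat\Sigma_t=-\mathbb E[\nabla^2V_k(x_k)\mid w_s,\,s\le t].$$

So $\hat f=\mathbb E\|\hat\Sigma\|_F^2\le\Lambda^2d$ is nondecreasing on each such interval. At $\tau_k$, $\hat\Sigma$ jumps from $-A(I+h_kA)^{-1}$ to $-A$, so $\hat f$ jumps by at most $2\Lambda^3dh_k$ in absolute value. Thus (3) applies again.

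We turn the quadrature error into a drift, a device also used by Eldan & Mikulincer (2020). Set

$$v_t=\hat Y_t+\int_0^t\frac{\kappa(s)}{1-s}\hat\Sigma_s\,dw_s.$$

By (2), $x_N=w_1+\int_0^1v_t\,dt$ exactly, and

$$\int_0^1\mathbb E|v_t|^2dt-\sum_kh_k\mathbb E|\hat Y_{\tau_k}|^2=\int_0^1\Big(\kappa+\frac{\kappa^2}{1-t}\Big)\hat f\,dt.$$

We have $\int\kappa^2/(1-t)\,dt\le h^2\log(e/h)$ and $\mathrm{KL}(\rho\|\mu)=\mathrm{KL}(\rho\|\mu^0)+\mathbb E\Psi(x_N)$. So (I5) and (3) give

$$\mathrm{KL}(\rho\|\mu)\le J^*-(1-2\theta)\frac h4\hat{\mathcal I}+C\Gamma,\qquad\hat{\mathcal I}=\operatorname{Var}_\rho\nabla\Psi\le\Lambda^2d.\tag{5}$$

Since $\nabla\Psi$ is $\Lambda$-Lipschitz, $|\hat{\mathcal I}^{1/2}-\mathcal I_1^{1/2}|\le\Lambda W_2(\rho,\mu)$. By (I3),

$$\frac h4|\hat{\mathcal I}-\mathcal I_1|\le Ch\sqrt{d\,\mathrm{KL}(\rho\|\mu)}\le\frac12\mathrm{KL}(\rho\|\mu)+Ch^2d.$$

Then (5) becomes $\frac12\mathrm{KL}(\rho\|\mu)\le J^*-(1-2\theta)\frac h4\mathcal I_1+C\Gamma$. Together with (4), this proves the theorem. ∎

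## B Proof of Theorem 2

A superscript $i$ marks the objects of Lemma 1 for the target $\mu_i$. Let $J_i$ and $\rho_i$ be the optimal loss and output law for that target. Set $\hat Z=\sum_ip_ie^{-J_i}$ and $\hat p_i=p_ie^{-J_i}/\hat Z$.

### B.1 Decomposition of the loss

Fix a policy $u$ and any random label $L\in\{1,\dots,K\}$, defined on an extension of the probability space. Let $\mathcal G_k=\sigma(w_t:t\le\tau_k)$. We include the index $k=-1$ by setting $\tau_{-1}=h_{-1}=0$, so that $z_{-1}=x_0$. Its contributions vanish when $\theta=0$. Define

$$\pi_k^i=\mathbb P(L=i\mid\mathcal G_k),\qquad q=\pi_{-1},\qquad\iota_k=\mathbb E\,\mathrm{KL}(\pi_{k+1}\|\pi_k).$$

The $\iota_k$ are the successive drops in the conditional entropy of $L$, so $\sum_k\iota_k\le\log K$.

Put $b_k^i=-\nabla V_k^i(x_k)$ for $0\le k\le N$. For $0\le k<N$ put

$$y_k=x_k+h_ku_k,\qquad y_k^i=x_k+h_kb_k^i,\qquad g_k^i=b_k^i-u_k,\qquad\mathcal E_k=\mathbb E|g_k^L|^2,$$

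$$\delta_k=\iota_k+\frac{\mathbb E\big[|z_k-h_kg_k^L|^2-|z_k|^2\big]}{2s_k},\qquad r_k^i(x)=V_{k+1}^i(x)-U_k^i(y_k^i)+b_k^i\cdot(x-y_k^i).$$

Also put $\lambda_k=s_k/h_k\in[\frac12,\frac32]$, $\delta_{-1}=\iota_{-1}$, $r_{-1}^i=V_0^i-J_i$, and

$$\delta=\sum_{k\ge-1}\delta_k,\qquad\mathcal R=\sum_{k\ge-1}\mathbb E\,r_k^L(x_{k+1}).$$

Let $\nu_k$ be the conditional law of $z_k$ given $(\mathcal G_k,L)$, and let $\bar z_k$ be its mean. Data processing, followed by a shift of the Gaussian, gives

$$\mathbb E\,\mathrm{KL}\big(\nu_k\|\mathcal N(0,s_kI)\big)\le\iota_k,\qquad\mathbb E\,\mathrm{KL}\big(\nu_k\|\mathcal N(h_kg_k^L,s_kI)\big)\le\delta_k.\tag{6}$$

Thus $\delta_k\ge0$ measures how far step $k$ is from the optimal step for $\mu_L$. By (I3), $\mathbb E|\bar z_k|^2\le2s_k\iota_k$ and $\mathbb E|\bar z_k-h_kg_k^L|^2\le2s_k\delta_k$. Consequently

$$\sum_kh_k\mathcal E_k\le6(\delta+\log K).\tag{7}$$

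**Lemma 3.** *For every policy and label,*

$$J(u)+\log\hat Z\le\mathrm{KL}(q\|\hat p)+\delta_{-1}+\sum_{k\ge0}\big[\lambda_k\delta_k+(1-\lambda_k)\iota_k\big]+\mathcal R.$$

*Equality holds for the posterior label, defined by $\pi_N^i=p_i\mu_i(x_N)/\mu(x_N)$.*

*Proof.* Since $e^{-\Psi}=\sum_ip_ie^{-V_N^i}$, we have

$$\Psi(x_N)\le\sum_i\pi_N^i\big[V_N^i(x_N)+\log(\pi_N^i/p_i)\big],$$

with equality for the posterior label. The logarithmic terms have expectation $\mathrm{KL}(q\|p)+\sum_{k\ge-1}\iota_k$.

From $V_k^i(x_k)=\frac{h_k}2|b_k^i|^2+U_k^i(y_k^i)$ and $x_{k+1}-y_k^i=z_k-h_kg_k^i$, we get

$$\frac{h_k}2|u_k|^2+V_{k+1}^i(x_{k+1})-V_k^i(x_k)=r_k^i(x_{k+1})+\frac{h_k}2|g_k^i|^2-(g_k^i+u_k)\cdot z_k.$$

At $i=L$ the right side has expectation $\mathbb Er_k^L(x_{k+1})+\lambda_k(\delta_k-\iota_k)$. Sum over $k$. Then use $V_0^i=J_i+r_{-1}^i$ and $\mathrm{KL}(q\|p)+\sum_iq_iJ_i=\mathrm{KL}(q\|\hat p)-\log\hat Z$. ∎

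### B.2 Components are told apart quickly

In the rest of this appendix, $\varepsilon\le c$. Write $b_{k+1}^i=b_k^i+\beta_k^i+\zeta_k^i$, where

$$\beta_k^i=\nabla U_k^i(y_k^i)-\nabla U_k^i(y_k),\qquad\zeta_k^i=\nabla U_k^i(y_k)-\nabla V_{k+1}^i(y_k+z_k).$$

Then $|\beta_k^i|\le\Lambda h_k|g_k^i|$. Given $\mathcal G_k$, the vector $\zeta_k^i$ is a centered $\Lambda$-Lipschitz function of $z_k$. Double superscripts denote differences, as in $b^{ij}=b^i-b^j$. Set

$$\sigma_{k,ij}^2=\mathbb E\big[|\zeta_k^{ij}|^2\mid\mathcal G_k\big],\qquad\mathcal S_k=\mathbb E\sum_{i,j}\pi_k^i\pi_k^j\sigma_{k,ij}^2.$$

By (I2), $\sigma_{k,ij}^2\le Ch_kd$, which only gives $\sum_k\mathcal S_k\le Cd$. The next lemma gains a square root.

**Lemma 4.** *For every policy and label, $\sum_k\mathcal S_k\le C\sqrt d\,(\ell+\delta)$.*

*Proof.* Let $F(a)=\sqrt d\,(1-e^{-|a|^2/\sqrt d})$. It satisfies

$$0\le F\le\sqrt d,\qquad|\nabla F(a)|\le2|a|,\qquad\nabla^2F(a)\succeq\big(2-6|a|^2/\sqrt d\big)I.$$

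We follow the potential $\Phi_k=\sum_{i,j}\pi_k^i\pi_k^jF(b_k^{ij})$, which lies in $[0,\sqrt d]$.

*Change of the controls.* Condition on $\mathcal G_k$ and fix $i,j$. Abbreviate $a=b_k^{ij}+\beta_k^{ij}$, $\zeta=\zeta_k^{ij}$, $\sigma=\sigma_{k,ij}$ and $\gamma=|g_k^i|^2+|g_k^j|^2$. Then $|a|^2\le C\gamma$ and $|F(a)-F(b_k^{ij})|\le Ch_k\gamma$. Applying (I2) to $|\zeta|^2$ gives

$$\mathbb E|\zeta|^4\le\sigma^4+Ch_k\sigma^2\le Ch_kd\,\sigma^2.$$

Taylor's formula gives $\mathbb EF(a+\zeta)-F(a)\ge\sigma^2-6(|a|^2\sigma^2+\mathbb E|\zeta|^4)/\sqrt d$. Therefore

$$\mathbb EF(b_{k+1}^{ij})-F(b_k^{ij})\ge(1-Ch\sqrt d)\,\sigma^2-Ch_k\sqrt d\,\gamma.\tag{8}$$

Also, by (I2),

$$\operatorname{Var}F(b_{k+1}^{ij})\le Ch_k(\gamma+\sigma^2).\tag{9}$$

*Change of the weights.* Let $D=\pi_{k+1}-\pi_k$ and $F_i=\sum_j\pi_k^jF(b_{k+1}^{ij})$. Then

$$\Phi_{k+1}=\sum_i\pi_k^iF_i+2\sum_iD^iF_i+\sum_{i,j}D^iD^jF(b_{k+1}^{ij}).$$

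By Pinsker's inequality, the last sum has expectation at least $-2\sqrt d\,\iota_k$.

For the middle sum, apply (I1) and the first bound in (6) to $(\mathbb E[F_i|\mathcal G_k]-F_i)/\sqrt d$. This function of $z_k$ is centered and bounded by $1$, and $e^x\le1+x+x^2$ on $[-1,1]$. Hence

$$\mathbb E\sum_iD^iF_i\ge-\sqrt d\,\iota_k-\frac1{\sqrt d}\,\mathbb E\sum_i\pi_k^i\operatorname{Var}(F_i|\mathcal G_k)\ge-\sqrt d\,\iota_k-Ch_k(\mathcal E_k+\mathcal S_k).$$

The last step uses (9) and Jensen's inequality.

Combining these bounds with (8), and taking $c$ small, gives

$$\mathbb E\Phi_{k+1}-\mathbb E\Phi_k\ge\tfrac12\mathcal S_k-C\sqrt d\,(h_k\mathcal E_k+\iota_k).$$

Sum over $k$ and use (7). ∎

### B.3 The remainder

Let $B_0=\max_{i,j}\mathbb E|b_0^{ij}|^2$. By the martingale property in Appendix A.4, $\mathbb Eb_0^i$ is the mean of $\rho_i$. By Theorem 1 and (I3), it lies within $C\sqrt\Gamma$ of $m_i$. Together with (I2), this gives

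$$h_0B_0\le Ch_0(R^2+\Gamma+hd)\le C\varepsilon.\tag{10}$$

**Lemma 5.** *For every policy and label, $|\mathcal R|\le\delta/4+C\varepsilon\ell$.*

*Proof.* Put $\bar r_k=\sum_j\pi_k^jr_k^j$ and $\varphi_k^i=r_k^i-\bar r_k$. The Hessian of $\varphi_k^i$ has norm at most $2\Lambda$.

Let $k\ge0$ and condition on $\mathcal G_k$. The mean of $r_k^j$ under $\mathcal N(y,s_kI)$ is the first-order Taylor remainder of $U_k^j$ at $y_k^j$, so its absolute value is at most $\frac\Lambda2|y-y_k^j|^2$. Taking $y=y_k$ gives

$$|\mathbb E\bar r_k(x_{k+1})|\le Ch_k^2\mathcal E_k.$$

Next, $\nabla r_k^j(y_k+z_k)=-\beta_k^j-\zeta_k^j$. Moving the center from $y_k$ to $y_k^i$ changes this gradient by at most $\Lambda h_k|g_k^i|$. Write $\gamma_{ij}=|g_k^i|^2+|g_k^j|^2$. For $Z\sim\mathcal N(y_k^i,s_kI)$ we obtain

$$|\mathbb E\varphi_k^i(Z)|\le Ch_k^2\sum_j\pi_k^j\gamma_{ij},\qquad\mathbb E|\nabla\varphi_k^i(Z)|^2\le C\sum_j\pi_k^j\big(\sigma_{k,ij}^2+h_k^2\gamma_{ij}\big).$$

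Apply (I1) and Lemma 2 to $\pm8\varphi_k^L$, using the second bound in (6). This yields

$$|\mathbb Er_k^L(x_{k+1})|\le\delta_k/8+Ch_k\mathcal S_k+Ch_k^2\mathcal E_k.$$

For $k=-1$, every $r_{-1}^i(x_0)$ is centered and $\mathbb E|\nabla\varphi_{-1}^i(x_0)|^2\le B_0$. The same argument gives the bound $\delta_{-1}/8+Ch_0B_0$.

Summing and using (7), (10) and Lemma 4, we get $|\mathcal R|\le\delta/8+C\varepsilon(\ell+\delta)$. The claim follows for small $c$. ∎

Take the posterior label in Lemma 3. Since $\frac12\le\lambda_k\le1+\varepsilon$, every policy satisfies

$$J(u)+\log\hat Z\ge\mathrm{KL}(q\|\hat p)+\delta/4-C\varepsilon\ell.\tag{11}$$

### B.4 A matching policy

**Lemma 6.** $J^*+\log\hat Z\le C\varepsilon\ell$.

*Proof.* We let the noise choose the label by stochastic localization (Eldan, 2013). Set $\pi(t)=\hat p$ for $t\le\tau_0$. On $[\tau_k,\tau_{k+1}]$ solve

$$d\pi^i(t)=\lambda_k^{-1}\pi^i(t)\Big(b_k^i-\sum_j\pi^j(t)b_k^j\Big)\cdot dw_t,$$

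and use the control $u_k=\sum_i\pi^i(\tau_k)b_k^i$.

Given $\mathcal G_k$, the coefficients are smooth and preserve the simplex, so $\pi(t)$ is a well-defined bounded martingale. The controls are square-integrable because each $b_k^i$ grows at most linearly in $x_k$. Draw $L$ from $\pi(1)$. Then $\pi_k=\pi(\tau_k)$, $q=\hat p$ and $\delta_{-1}=0$.

*One step.* Let $\mathcal E_k(t)=\frac12\mathbb E\sum_{i,j}\pi^i(t)\pi^j(t)|b_k^{ij}|^2$ be the expected variance of the vectors $b_k^i$ under $\pi(t)$. Variance is concave in the weights. So $\mathcal E_k(t)$ decreases on $[\tau_k,\tau_{k+1}]$ from $\mathcal E_k$ to a value that we call $\mathcal E_k^+$. Let $\bar{\mathcal E}_k$ be its time average. Itô's formula gives

$$\iota_k=\frac{h_k^2}{2s_k}\bar{\mathcal E}_k,\qquad\mathbb E[g_k^L\cdot z_k]=h_k\bar{\mathcal E}_k.$$

Therefore

$$\iota_k\le h_k\mathcal E_k,\qquad\delta_k=\frac{h_k^2}{2s_k}(\mathcal E_k-\bar{\mathcal E}_k)\le h_k(\mathcal E_k-\mathcal E_k^+).\tag{12}$$

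*From one step to the next.* We claim that for $k\le N-2$,

$$\mathcal E_{k+1}-\mathcal E_k^+\le C(h_k\mathcal E_k+\mathcal S_k).\tag{13}$$

Given $\mathcal G_{k+1}$, draw two independent labels $L_1,L_2$ from $\pi_{k+1}$. Let $b,\beta,\zeta$ be the differences $b_k^{ij},\beta_k^{ij},\zeta_k^{ij}$ at $(i,j)=(L_1,L_2)$. Then

$$2\mathcal E_{k+1}=\mathbb E|b+\beta+\zeta|^2,\qquad2\mathcal E_k^+=\mathbb E|b|^2\le2\mathcal E_k,\qquad\mathbb E|\beta|^2\le Ch_k^2\mathcal E_k.$$

By subadditivity of entropy, the mutual information between $(L_1,L_2)$ and $z_k$ given $\mathcal G_k$ is at most $2\iota_k$. By (I3), we can couple $z_k$ with some $z'\sim\mathcal N(0,s_kI)$ that is independent of $(\mathcal G_k,L_1,L_2)$ and satisfies $\mathbb E|z_k-z'|^2\le4s_k\iota_k$.

Let $\zeta'$ be $\zeta$ evaluated at $z'$. Then $\mathbb E[b\cdot\zeta']=0$, and (12) gives $\mathbb E|\zeta-\zeta'|^2\le Ch_k^2\mathcal E_k$. Moreover,

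$$\mathbb E|\zeta'|^2=\mathbb E\sum_{i,j}\pi_{k+1}^i\pi_{k+1}^j\sigma_{k,ij}^2\le\mathcal S_k.$$

This is again concavity of variance, because the $\sigma_{k,ij}$ are $\mathcal G_k$-measurable distances in a Hilbert space. Expanding the square and using Cauchy–Schwarz proves (13).

*Summation.* Put

$$\mathcal T=\sum_{k\le N-2}h_k(\mathcal E_k-\mathcal E_k^+)+h_{N-1}\mathcal E_{N-1}.$$

By (12), $\delta\le\mathcal T$ and $\iota_{N-1}\le\mathcal T$. Rearranging,

$$\mathcal T=h_0\mathcal E_0+\sum_{k\le N-2}\big[(h_{k+1}-h_k)\mathcal E_{k+1}+h_k(\mathcal E_{k+1}-\mathcal E_k^+)\big].$$

We have $\mathcal E_0\le B_0$ and $h_{k+1}-h_k\le\varepsilon h_{k+1}$. So (7), (10), (13) and Lemma 4 give $\mathcal T\le C\varepsilon(\ell+\mathcal T)$. Since $\mathcal T$ is finite, $\mathcal T\le C\varepsilon\ell$.

Finally, $\lambda_k\ge1$ for $k\le N-2$. Lemmas 3 and 5 give $J(u)+\log\hat Z\le2\delta+\iota_{N-1}+C\varepsilon\ell\le C\varepsilon\ell$. ∎

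### B.5 End of the proof

By (11) and Lemma 6, $|J^*+\log\hat Z|\le C\varepsilon\ell$. An $\eta$-optimal policy with its posterior label satisfies

$$\mathrm{KL}(q\|\hat p)+\delta\le4\eta+C\varepsilon\ell.$$

Compare $(L,x_0,\dots,x_N)$ with the process that draws $i\sim\hat p$ and then runs the optimal chain for $\mu_i$. By the chain rule, convexity and (6), their relative entropy is at most $\mathrm{KL}(q\|\hat p)+\delta$. Hence

$$\mathrm{KL}\Big(\rho^u\,\Big\|\,\sum_i\hat p_i\rho_i\Big)\le4\eta+C\varepsilon\ell.$$

Theorem 1 gives $\|\rho_i-\mu_i\|_{\rm TV}^2\le C\Gamma$ and $|J_i-(1-2\theta)h\mathcal I_i/4|\le C\Gamma$. The second bound implies $|\log\hat Z-\log Z_\theta|\le C\Gamma$. It also puts $\hat p$ within $\min(1,C\Gamma)$ of the weights of $\mu^{[\theta]}$ in total variation. Pinsker's inequality and the triangle inequality finish the proof. ∎

## C Proof of Corollary 1

Let $\xi=c\alpha^2/(\ell+\sqrt{\log d})$ and $\bar h\le\xi/\sqrt d$. Take steps $\min\{\bar h,(1+\xi)^k\bar h/(1+R^2)\}$ until their sum first reaches $1$, and then rescale them to sum to $1$. There are $O(1/\bar h+\xi^{-1}\log(2+R))$ steps.

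The steps in the growing phase have total length at most $2\bar h/\xi$, so $d\sum_kh_k(h-h_k)\le2\xi$. Thus

$$\varepsilon\le5\xi,\qquad\Gamma\le\xi^2\log(e\sqrt d/\xi)+2\xi,$$

and $\varepsilon\ell+\Gamma\le Cc\alpha^2$.

For (i), choose $\bar h=\xi/\sqrt d$ and apply Theorem 2. For (ii), choose $\bar h=\min\{\xi/\sqrt d,\,c\alpha/d\}$. Since $\mathcal I_i\le\Lambda^2d$, this gives $\|\mu^{[0]}-\mu\|_{\rm TV}\le Cc\alpha$. For (iii), apply Theorem 2 with $\theta=0$ to the mixture whose weights are proportional to $p_ie^{h\mathcal I_i/4}$. ∎

## D Proof of Theorem 3

We use Appendix B.1, which does not require $\varepsilon$ to be small. Take the posterior label, with $\mu_1=\mathcal N(0,I)$ and $\mu_2=\mathcal N(0,\frac14I)$. Component indices are written in parentheses.

**Prices of the two modes.** We have $V_k^{(1)}=0$ and $J_1=0$. For the second component, $V_N^{(2)}(x)=\frac32|x|^2-d\log2$. Lemma 1 gives $\nabla^2V_k^{(2)}=H(t_k)I$, where $H(t)=3/(4-3t)\in[\frac34,3]$. Since $\int_0^1H=\log4$,

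$$J_2=\frac d2\Big(\sum_kh_k\big[\theta H(t_k)+(1-\theta)H(t_{k+1})\big]-\int_0^1H\Big).$$

The bracket is the error of the right-endpoint rule when $\theta=0$, and of the trapezoidal rule when $\theta=\frac12$. Both $H'$ and $H''$ are bounded below by positive constants, so

$$J_2\ge cd\sum_kh_k^{2+2\theta}\ge cd/N^{1+2\theta}.$$

The equality case of Lemma 3 gives

$$J(u)\ge q_2J_2+\delta/2-\log2+\mathcal R.\tag{14}$$

**Remainder.** Here $r_k^{(1)}=0$ and

$$r_k^{(2)}(x_{k+1})=\tfrac12H(t_{k+1})\big(|z_k-h_kg_k^{(2)}|^2-|z_k|^2\big)+Q_k,\qquad Q_k=\tfrac12H(t_{k+1})\big(|z_k|^2-s_kd\big).$$

Conditioning on $(\mathcal G_k,L)$ shows that the first term contributes at least $-\frac32\mathbb E|\bar z_k|^2\ge-3\iota_k$ to $\mathcal R$.

Put $P_k=\pi_k^{(1)}\pi_k^{(2)}$ and let $0<\chi\le\frac19$. By (I1), (6) and Lemma 2,

$$\mathbb E[\mathbf 1_{L=2}\,Q_k]=\mathbb E\big[(\mathbf 1_{L=2}-\pi_k^{(2)})Q_k\big]\ge-\iota_k/\chi-18\chi\,d\,s_k^2\,\mathbb EP_k.$$

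For $k\ge1$,

$$\mathcal E_k\ge\mathbb E\big[P_k|b_k^{(1)}-b_k^{(2)}|^2\big]\ge\tfrac9{16}\mathbb E\big[P_k|x_k|^2\big].$$

Given $\mathcal G_{k-1}$, the state $x_k$ is Gaussian with covariance $s_{k-1}I$. Anderson's and Chebyshev's inequalities give $\mathbb P(|x_k|^2<s_{k-1}d/2)\le8/d$. Since $s_{k-1}\ge h_k/2$, we obtain

$$\mathbb EP_k\le\frac{C\mathcal E_k}{h_kd}+\frac8d.$$

For $k=-1,0$ we simply use $s_k\le\frac32h_0\le3/(2N)$. Summing and using (7),

$$\mathcal R\ge-C/\chi-C\chi\,(1+\delta+d/N^2).$$

Choose $\chi=c/(1+\sqrt d/N)$ with $c$ small. Then (14) yields

$$q_2J_2\le J(u)+C(1+\sqrt d/N).$$

**Conclusion.** We have $J(0)=\mathrm{KL}(\mu^0\|\mu)\le\log(1/p)$. The function $(1-p)\mu_2/\mu$ takes values in $[0,1]$. It integrates to $1-p$ under $\mu$ and to $q_2$ under $\rho^u$. Hence $\|\rho^u-\mu\|_{\rm TV}\ge1-p-q_2$, and the bounds on $q_2J_2$ and $J_2$ give the theorem. ∎
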